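# Self-Normalization Survives Every Small Change of the Weights, to Exponential Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalizing neural networks are designed to keep activations at zero mean and unit variance through many layers and throughout learning. The existing argument for this property assumes independent hidden units. The usual rigorous substitute is independent random weights, which learning destroys. We prove self-normalization with neither assumption. Take any sufficiently smooth activation function for which zero mean and unit variance is a linearly stable fixed point, and a Gaussian initialization of width $n$. With overwhelming probability, *every* network whose weight matrices lie within spectral distance $\varepsilon$ of the initialization is self-normalizing for $e^{\gamma n}$ layers. The radius $\varepsilon$ depends on neither width nor depth, and the exponential order of the depth is optimal. The standardized data are arbitrary apart from a small Gaussian jitter at the input. No dropout or other noise enters the hidden layers. We also prove that every one of these networks has exploding gradients and that the moments of its neurons lose their dependence on the label. The results cover standardized ELU and tanh units, and SELUs with a rounded corner.

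## Introduction

Deep networks are trained most easily when their activations stay normalized, which is usually enforced by explicit operations such as batch normalization [2]. Klambauer, Unterthiner, Mayr and Hochreiter [1] proposed to obtain the same effect from the activation function alone. They derived a mapping from the mean and variance of one layer to those of the next, and chose the SELU activation so that $(0,1)$ attracts under this mapping. Their central theorem allows the weights to vary, because the property is meant to persist during learning.

However, the mapping is derived by treating the units of each layer as independent. Whether an actual deep network follows it once its weights have moved was left open.

Two kinds of rigorous results address parts of this question. The first kind concerns independent random weights. It includes the mean-field theory of signal propagation [3, 4] and results at finite width and unbounded depth, for leaky ReLUs [5] and, under an ergodicity assumption, for batch normalization [6]. These say nothing about weights chosen after the initialization and the data have been seen. The second kind holds uniformly over a ball of weights. It shows that the perturbed activations stay close to the initial ones, and the radius shrinks with depth: polynomially for ReLU networks [7] and exponentially for general smooth activations [8]. Feature learning, in contrast, takes place at spectral distances of order one [9].

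For self-normalizing networks, such closeness is false. They lie in the chaotic phase [3, 10, 11], so a weight change of size $\varepsilon$ changes the activations completely after $O(\log(1/\varepsilon))$ layers. Moreover, small deliberate changes can steer individual chaotic trajectories [12]. The statistics of high-dimensional chaos have been observed numerically to persist under parameter changes [13]. For non-uniformly hyperbolic systems such as the standard map, rigorous results use noise at every step [14] or very strong expansion [15].

We show that no small weight change can steer more than an exponentially small fraction of the inputs away from the normalized state, over exponentially many layers. To our knowledge, no earlier guarantee for these networks has a radius independent of depth, even at infinite width.

## Robustly Self-Normalizing Networks

**Networks and data.** For $x\in\mathbb R^n$ we write $|x|=\|x\|_2/\sqrt n$. For matrices, $\|\cdot\|$ is the spectral norm. Let $W_0,W_1,\dots$ be independent $n\times n$ matrices with independent $N(0,1/n)$ entries, which is the initialization of [1].

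**Definition 1 (Neighbor).** An *$\varepsilon$-neighbor* of the initialization is a network
$$z_l=A_lx_l+b_l,\qquad x_{l+1}=\phi(z_l),\qquad\text{with }\ \|A_l-W_l\|\le\varepsilon,\quad |b_l|\le\varepsilon\ \text{ for all } l .$$

The input is $x_0=\sqrt{1-\sigma^2}\,x^\circ+\sigma g$. The clean data point $x^\circ$ has an arbitrary law on $\{|x|=1\}$, fixed before the initialization is drawn. The jitter $g\sim N(0,I_n)$ is independent of it.

**Activation functions.** Let $Z\sim N(0,1)$. We assume the following.

- **(A1)** $\phi$ and $\phi'$ are Lipschitz. On some open interval, $\phi$ is $C^3$ and $\phi''\ne0$.
- **(A2)** $\mathbb E\phi(Z)=0$ and $\mathbb E\phi(Z)^2=1$.
- **(A3)** The derivative of $\nu\mapsto\operatorname{Var}\phi(\sqrt\nu Z)$ at $\nu=1$ lies in $(-1,1)$.

Conditions (A2) and (A3) say that $(0,1)$ is a linearly stable fixed point of the mapping of [1] for normalized weights. After centering and scaling, all three conditions hold for tanh and for the ELU with $\alpha=1$. They also hold for the SELU convolved with any sufficiently narrow Gaussian. We put $\Lambda=(\mathbb E\phi'(Z)^2)^{1/2}$, which always exceeds one. For the SELU, $\Lambda^2\approx1.07$.

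**Normalization for all neighbors.** Let $\mathrm{emp}(z)$ be the empirical law of the coordinates of $z$, and let $\mathcal W_2$ be the quadratic Wasserstein distance.

**Theorem 1 (Robust Self-Normalization).** *For all $\delta,\sigma\in(0,1]$ there are $\varepsilon,\gamma>0$ and $l_0,n_0$, depending only on $\phi,\delta,\sigma$, with the following property. Let $n\ge n_0$ and fix any data law. With probability at least $1-e^{-\gamma n}$ over the initialization, every $\varepsilon$-neighbor has a set $\Omega$ of inputs $(x^\circ,g)$, of probability at least $1-e^{-\gamma n}$, such that:*

*(a) For every input in $\Omega$ and every $l\le e^{\gamma n}$, we have $\mathcal W_2(\mathrm{emp}(z_l),N(0,1))\le\delta$.*

*(b) For $l_0\le l\le e^{\gamma n}$, the mean $\mu_{l,i}$ and variance $\nu_{l,i}$ of the activation $\phi(z_{l,i})$ over $\Omega$ satisfy*
$$\frac1n\sum_{i=1}^n\big(|\mu_{l,i}|+|\nu_{l,i}-1|\big)\le\delta .$$

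Part (a) is the effect of layer normalization, and part (b) is the effect of batch normalization. The neighbor may depend on all initial weights, all data and all labels. Hence the theorem covers every training algorithm for as long as it stays in the ball.

*Proof sketch* (the full proof is in the Appendix). A union bound over neighbors is impossible, since they have $n^2$ parameters per layer and an input fails in a layer with probability at least $e^{-Cn}$. Instead, we use induction over blocks of layers, with three invariants: the activations are normalized, a subspace of dimension $d=\kappa n$ expands at a rate near $\Lambda$, and no direction expands much faster.

These invariants divide the inputs into cells that are almost flat a bounded number of layers before the current one. Over those layers the weight change is negligible. The entire earlier history therefore enters only through a flat $d$-dimensional piece, which has far fewer than $n^2$ parameters.

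For all such pieces simultaneously, the Gaussian weights act like fresh noise outside a subspace of small dimension. The curvature of $\phi$ pushes almost every point of the piece out of this subspace. Chaos amplifies the component that escapes, and the attracting fixed point then restores all three invariants without loss of accuracy. ∎

**Gradients.** In [1], bounds on the variance are taken to exclude exploding gradients. This is known to fail at initialization [10, 11]. We show that no neighbor repairs it.

**Theorem 2 (Exploding Gradients).** *In Theorem 1 one can also require the following. On $\Omega$, for $l_0\le l\le e^{\gamma n}$, the $\lceil\gamma n\rceil$ largest singular values of $\partial x_l/\partial x_0$ lie in $[\Lambda^{(1-\delta)l},\Lambda^{(1+\delta)l}]$.*

**Labels.** For $y,z\in\mathbb R^n$ let
$$\mathcal D(y,z)=\mathcal W_2\Big(\tfrac1n\textstyle\sum_i\delta_{(y_i,z_i)},\ \mathrm{emp}(y)\otimes N(0,1)\Big).$$
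This is small when $z$ looks like Gaussian noise that is independent of the pattern $y$.

**Theorem 3 (Loss of Label Dependence).** *In Theorem 1 one can also require the following, for every $\varepsilon$-neighbor and $l_0\le l\le e^{\gamma n}$. For every measurable target $y(x^\circ)$ with $|y|\le1$,*
$$\mathbb P\big(\mathcal D(y(x^\circ),z_l)>\delta\big)\le e^{-\gamma n}.$$
*For every label $Y(x^\circ)$, Theorem 1(b) holds for the means and variances conditional on $Y$, on average over $Y$.*

**Scope.** The exponential order of the depth is optimal. Even for $A_l=W_l$, each layer violates (a) with conditional probability at least $e^{-Cn}$, so almost all inputs violate it within $e^{2Cn}$ layers.

Three limitations remain. The constants are small and not explicit. The radius depends on the jitter $\sigma$. Finally, the proof needs $\phi'$ to be Lipschitz, so it does not cover the SELU with its exact corner.

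## Conclusion

An attracting fixed point of the mean and variance mapping does imply self-normalization of actual networks of finite width. The implication holds to exponential depth and under all weight changes below a fixed size. The same regime forces exploding gradients and label-independent moments. A very deep network of this kind must leave the ball before a substantial share of its late neurons can shift their means with the label.

# Appendix

Section A1 fixes notation and states the invariants. Section A2 derives the theorems from the main Lemma 1. Section A3 proves the supporting lemmata and then Lemma 1.

The proof borrows several ideas. Adaptive conditioning of Gaussian matrices comes from [16, 17]. The greedy exposure in Lemma 3 is analogous to presampling for random oracles [18]. The cell argument is modelled on the volume lemma of [19]. Splitting vectors into coordinate groups to bound operator norms follows [7].

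## A1 Background

**Notation.** Put $\langle x,x'\rangle=x\cdot x'/n$ and $L=\|\phi'\|_\infty$. Distances and unit vectors in $\mathbb R^n$ refer to $|\cdot|$. Squares of vectors are coordinatewise. For a diagonal matrix $\Theta$, $|\Theta|$ is the norm $|\cdot|$ of its diagonal.

Define
$$\tilde\mu(o,s)=\mathbb E\phi(o+\sqrt sZ),\qquad\tilde\nu(o,s)=\operatorname{Var}\phi(o+\sqrt sZ).$$
On $\mathbb R\times[\frac12,2]$, both functions have bounded first and second derivatives. At $(0,1)$ we write
$$\tilde\mu_o=a_1,\qquad\tilde\mu_s=a_2/2,\qquad\tilde\nu_o=2a_3,\qquad\tilde\nu_s=a_4.$$
By (A3), $|a_4|<1$.

Let $\alpha_k$ be the normalized Hermite coefficients of $\phi$, and put $\Psi(u)=\sum_{k\ge1}\alpha_k^2u^k$. Since $\sum\alpha_k^2=1$ and $\phi$ is not affine, we have $|a_1|<1$, $\Lambda^2=\sum k\alpha_k^2>1$, and $\Psi(u)<u$ on $(0,1)$.

**Parameters.** We choose
$$\beta,\quad\theta,\quad T,\quad\rho,\quad K,\quad\varepsilon,\quad n$$
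in this order. The numbers $\beta,\theta,\rho,\varepsilon$ are sufficiently small and the integers $T,K,n$ sufficiently large, each in terms of $\phi,\delta,\sigma$ and its predecessors. In particular, $\beta\le\min(\delta/2,1/100)$ and $T$ divides $K$. Put
$$\eta=\sqrt\theta,\qquad\lambda=\Lambda^{1-\beta},\qquad\kappa=K^{-2},\qquad d=\lfloor\kappa n\rfloor,\qquad r=\Lambda^{-K}.$$
Thus every fixed positive power of $r$ is much smaller than every fixed power of $\kappa$.

Constants $c,C$ and those in $O(\cdot)$ depend only on $\phi$. Constants $\Gamma$ may also depend on $\sigma,\beta,\theta,T,\rho$, but not on $K,\varepsilon,n$. All of them may change from line to line.

**Standard facts.** We use Gaussian concentration, Bernstein's inequality, the bound $\mathbb P(\|W_j\|>3)\le e^{-cn}$, and the following facts [20].

**(F1)** A subset of the unit ball of an $m$-dimensional normed space has an $\alpha$-net of size at most $(1+2/\alpha)^m$. Hence the $m$-dimensional subspaces of $\mathbb R^n$ have an $\alpha$-net of size $(C/\alpha)^{nm}$, with respect to the spectral distance of orthonormal bases.

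**(F2)** For $\alpha\le\frac12$, at most $e^{C\sqrt\alpha\,n}$ vectors $k\in\mathbb Z^n$ satisfy $|k|^2\le\alpha$. Indeed, their number is at most $\alpha^{-\alpha n}(\sum_{m\in\mathbb Z}\alpha^{|m|})^n$. Also, rounding a number to the nearest point of a grid $h\mathbb Z$ at most doubles its absolute value.

**(F3)** Let $X$ have independent centered coordinates of sub-Gaussian norm at most $b$. Its projection onto a fixed subspace of dimension at most $\alpha n$ has norm at most $Cb\sqrt\alpha$, with probability at least $1-2e^{-\alpha n}$.

**(F4)** $\mathcal D(y,z)$ is 1-Lipschitz in $z$ and 2-Lipschitz in $y$, and $\mathcal D(0,z)\le\mathcal D(y,z)$. For $G\sim N(0,I_n)$ and $|y|\le6$, we have $\mathbb P(\mathcal D(y,G)>\theta)\le e^{-c\theta^2n}$.

For the last claim, round $y$ to $\alpha\mathbb Z$ and set aside the at most $\alpha^2n$ coordinates larger than $6/\alpha$ in absolute value. The law of large numbers on the remaining level sets shows that $\mathbb E\mathcal D(y,G)\to0$ uniformly in $y$. Concentration gives the claim.

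**(F5)** Suppose that products $W_ju$ are revealed one at a time, with each pair $(j,u)$ determined by the earlier answers. Conditionally on the answers, the restrictions of the $W_j$ to the orthogonal complements of the queried spans are independent and have their original Gaussian law [16, 17].

**Good inputs.** Fix a neighbor. For each $x^\circ$, choose measurably a $d$-dimensional subspace $E\perp x^\circ$. Let $D_j=\operatorname{diag}\phi'(z_j)$, and let $J_j$ be the restriction of $\partial x_j/\partial x_0$ to $E$. Thus $J_{j+1}=D_jA_jJ_j$. A diagonal matrix $\Theta$ is *admissible* if $\|\Theta\|\le2L$ and $|\Theta|\le\rho$.

**Definition 2 (Good input).** Let $l$ be a multiple of $T$. An input is *good up to $l$* if $\big||x_0|^2-1\big|\le\theta$, $|P_Ex_0|^2\le2\kappa$, and the following hold for every multiple $j<l$ of $T$:

- **(G1)** $\mathcal D(0,z_i)\le\eta$ for $j\le i<j+T$.
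- **(G2)** $|J_{j+T}v|\ge\lambda^T|J_jv|$ for all $v\in E$.
- **(G3)** $\big\|\prod_{i=j}^{j+T-1}(D_i+\Theta_i)A_i\big\|\le\Lambda^{(1+\beta)T}$ for all admissible $\Theta_i$.

Products have later layers on the left. When all $\|W_j\|\le3$, incomplete blocks cost only a factor $C^T$. An input that is good up to $l$ therefore satisfies
$$|J_kv|\ge\Gamma^{-1}\lambda^{k-j}|J_jv|\qquad(j\le k\le l),\tag{1}$$
$$\Big\|\prod_{i=j}^{k-1}(D_i+\Theta_i)A_i\Big\|\le\Gamma\Lambda^{(1+\beta)(k-j)}\qquad(j\le k\le l+T,\ \Theta_i\text{ admissible}).\tag{2}$$

## A2 Proofs of the Theorems

**Lemma 1 (Main Lemma).** *There is $\gamma'>0$, independent of $n$ and of the data law, such that the following holds for all $\varepsilon$-neighbors with probability at least $1-e^{-\gamma'n}$ over the initialization.*

*(i) The input is good up to $30K$ with probability at least $1-e^{-\gamma'n}$.*

*(ii) Let $l\in[30K,e^{\gamma'n}]$ be a multiple of $T$, and let $y(x^\circ)$ be a target with $|y|\le1$. Let $\mathcal B$ be the set of inputs that are good up to $l$, but are not good up to $l+T$ or have $\mathcal D(y,z_j)>\eta$ for some $l\le j<l+T$. Then $\mathbb P(\mathcal B)\le e^{-\gamma'n}$.*

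Put $\gamma=\min(\gamma'/3,\kappa/2)$. Let $\Omega$ consist of the inputs that are good up to the first multiple of $T$ above $e^{\gamma n}$. Summing Lemma 1 over blocks with $y=0$ gives $\mathbb P(\Omega^c)\le\frac12e^{-\gamma n}$. Take $l_0\ge30K$.

**Proof of Theorem 1(a).** This is (G1), since $\eta\le\delta$. ∎

**Proof of Theorem 2.** By (1) and (2) with $j=0$, the $d$ largest singular values lie between $\Gamma^{-1}\Lambda^{(1-\beta)l}$ and $\Gamma\Lambda^{(1+\beta)l}$. Increasing $l_0$ absorbs $\Gamma$. ∎

**Proof of Theorem 3 and Theorem 1(b).** The first claim of Theorem 3, with $\eta$ in place of $\delta$, follows from Lemma 1(ii) and the bound on $\mathbb P(\Omega^c)$.

Write $\mathbb E'$ for expectation conditional on $\Omega$. For $f\in\{\phi,\phi^2-1\}$, choose the target $y_i=\operatorname{sign}\mathbb E'[f(z_{l,i})\mid Y]$. If $\mathcal D(y,z_l)\le\eta$, an optimal coupling and $\mathbb Ef(Z)=0$ give $|\langle y,f(z_l)\rangle|\le C\eta$. On all of $\Omega$, this quantity is at most $C$. Therefore
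$$\mathbb E'\,\frac1n\sum_i\big|\mathbb E'[f(z_{l,i})\mid Y]\big|=\mathbb E'\langle y,f(z_l)\rangle\le C\eta .$$
A mean $\mu$ and second moment $\xi$ always satisfy $\mu^2\le2|\mu|+2|\xi-1|$. The bound on the variances follows, and $C\eta\le\delta$. A constant label gives Theorem 1(b). ∎

## A3 Lemmata Required for the Proofs

### A3.1 The weights act as fresh noise outside a small subspace

A *probe* is a trajectory of the unperturbed network together with a tangent vector, on a window of at most $31K$ layers starting at $j_0$. It is specified by vectors $\hat x,\hat v$, layers $j_1,j_*\ge j_0$, and diagonal matrices $\Theta_j$ with $\|\Theta_j\|\le8L$ and $|\Theta_j|\le\theta$. It evolves by
$$\hat x_{j_0}=\hat x,\qquad\hat z_j=W_j\hat x_j,\qquad\hat x_{j+1}=\phi(\hat z_j),$$
$$\hat v_{j_1}=\hat v,\qquad\hat v_{j+1}=(\hat D_j+\Theta_j)W_j\hat v_j\quad(j\ge j_1).$$
Here $\hat D_j=\operatorname{diag}\phi'(\hat z_j)$, and $\hat v_j=0$ for $j<j_1$.

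Given subspaces $U=(U_j)$, we decompose the probe recursively. Put $V_j=U_j$ for $j\le j_*$, and $V_j=U_j+\operatorname{span}(\bar x_j,\bar v_j)$ for $j>j_*$, with $\bar x_j,\bar v_j$ defined below. Let
$$m_j=P_{V_j}\hat x_j,\qquad w_j=P_{V_j}\hat v_j,\qquad s_j=|\hat x_j-m_j|^2,\qquad\zeta_j=\langle\hat x_j-m_j,\hat v_j-w_j\rangle .$$
Write $o=W_jm_j$ and $o'=W_jw_j$, and define $G,H$ by
$$\hat z_j=o+\sqrt{s_j}\,G,\qquad W_j\hat v_j=o'+H .$$

Let $\mathbb E_j$ denote the Gaussian integral in which $o,o'$ are frozen and the pairs $(\sqrt{s_j}G_i,H_i)$ are independent and centered, with variances $s_j$ and $|\hat v_j-w_j|^2$ and covariance $\zeta_j$. Let $S=\{i:|o_i'|>|o'|/\theta\}$, so that $\#S\le\theta^2n$.

Put $\bar x_{j+1}=\mathbb E_j\hat x_{j+1}$. For $j\ge j_1$, let $\bar v_{j+1}$ equal $\mathbb E_j\hat v_{j+1}$ off $S$ and $\hat v_{j+1}$ on $S$. For $j<j_1$, put $\bar v_{j+1}=0$.

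Fix $\hat y$ with $|\hat y|\le1$. The probe *passes for $U$* if the following hold at every layer $j\ge j_*$ at which $|\hat x_j|\le2$, $|o|\le6$ and $|o'|\le3|\hat v_j|$.

- **(P1)** $|m_{j+1}-\bar x_{j+1}|\le C\theta\sqrt{s_j}$ and $\big|s_{j+1}-\frac1n\sum_i\tilde\nu(o_i,s_j)\big|\le C\theta s_j$.
- **(P2)** If $s_j>0$, then $\mathcal D(o,G)\le\theta$ and $\mathcal D(\hat y,G)\le\theta$.
- **(P3)** If $j\ge j_1$, each of
$$|w_{j+1}-\bar v_{j+1}|,\qquad|H1_S|,\qquad\Big|\zeta_{j+1}-\tfrac1n\sum_{i\notin S}\operatorname{Cov}_j(\hat x_{j+1,i},\hat v_{j+1,i})\Big|$$
is at most $C\theta|\hat v_j|$. Also, $|(\hat D_j+\Theta_j)H|^2$ is within $\theta|\hat v_j|^2$ of its $\mathbb E_j$-mean.

**Lemma 2 (One Probe).** *Suppose that each $W_j$ has been revealed only on $U_j$, in the sense of (F5), and that $\dim U_j\le\theta^4n/2$. Then a fixed probe fails with conditional probability at most $e^{-c\theta^4n}$.*

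*Proof.* In each layer, reveal $W_j$ first on $V_j$ and then on $\hat x_j,\hat v_j$. By (F5), $\mathbb E_j$ is the true conditional expectation between these two steps. Thus (P2) is (F4).

The space $V_{j+1}$ lies in
$$V'=U_{j+1}+\operatorname{span}(\bar x_{j+1},\mathbb E_j\hat v_{j+1})+\mathbb R^S,$$
which is known before the second step and has dimension at most $2\theta^2n$. The vector $X=\hat x_{j+1}-\bar x_{j+1}$ has independent centered coordinates of sub-Gaussian norm at most $C\sqrt{s_j}$. By (F3), $|P_{V_{j+1}}X|\le C\theta\sqrt{s_j}$. We have $m_{j+1}-\bar x_{j+1}=P_{V_{j+1}}X$ and $s_{j+1}=|X|^2-|P_{V_{j+1}}X|^2$, so Bernstein's inequality completes (P1).

The vector $X'=\hat v_{j+1}-\bar v_{j+1}$ vanishes on $S$. Its other coordinates are independent and centered, with sub-Gaussian norm at most $C|\hat v_j|/\theta$. The restriction of $V'$ to the complement of $S$ has dimension at most $\theta^4n$. Hence (F3) gives $|P_{V_{j+1}}X'|\le C\theta|\hat v_j|$, and it also bounds $|H1_S|$. Finally,
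$$\zeta_{j+1}=\langle X,X'\rangle-\langle P_{V_{j+1}}X,P_{V_{j+1}}X'\rangle.$$
Bernstein's inequality gives the last two claims of (P3). Each estimate fails with probability at most $2e^{-c\theta^4n}$, and there are $O(K)$ of them. ∎

**Lemma 3 (Exposure).** *Fix a window and at most $e^{\theta^9n^2}$ deterministic families, each consisting of a vector $\hat y$ and at most $e^{\theta^5n}$ probes. With probability at least $1-e^{-n}$, every family has subspaces $U_j$ with $\dim U_j\le\theta^4n/2$ for which all of its probes pass.*

*Proof.* For a given family, start with $U=0$. While some probe fails, choose one and add its vectors $\bar x_j,\bar v_j,\hat x_j,\hat v_j$ to each $U_j$. The failure is determined by the action of the weights on the enlarged spaces. Each round adds at most four dimensions per layer.

Let $N=\lfloor\theta^4n/8\rfloor$. By Lemma 2, a *fixed* sequence of $N$ probes fails successively with probability at most $e^{-c\theta^4nN}$. A union bound over sequences and families shows that some procedure lasts $N$ rounds with probability at most
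$$\exp\big(\theta^9n^2+(\theta^5-c\theta^4)nN\big)\le e^{-n}.\qquad∎$$

### A3.2 The mean and variance mapping

For diagonal $\Delta_j$, define linear maps on $\mathbb R^n\times\mathbb R$ by
$$\mathcal L_j(w,\zeta)=\big(\Delta_jW_jw+a_2\zeta\mathbf 1,\ \ a_3\langle\mathbf 1,W_jw\rangle+a_4\zeta\big).$$

**Lemma 4 (Uniform Contraction).** *There are $T_1$ and $\rho_1>0$, depending only on $\phi$, such that the following holds with probability at least $1-e^{-cn}$ for any given $T_1$ consecutive layers. For all $\Delta_j$ with $\|\Delta_j\|\le9L$ and $|\Delta_j-a_1I|\le\rho_1$, the product of the $\mathcal L_j$ has norm at most $\frac14$ with respect to $|w|+|\zeta|$.*

*Proof.* First fix an initial vector and bounded diagonals with $|\Delta_j|\le|a_1|+\alpha$. At each step, with probability at least $1-Ce^{-c\alpha^2n}$,
$$|\Delta_jW_jw|\le(|a_1|+2\alpha)|w|,\qquad|\langle\mathbf 1,W_jw\rangle|\le\alpha|w|.$$
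Since $|a_1|,|a_4|<1$, we can choose $R$ large and then $\alpha$ small so that each step multiplies $|w|+R|\zeta|$ by at most $1-c$.

Split the coordinates into a constant number $R'$ of nearly equal groups, with $5^{n/R'+2}\le e^{c\alpha^2n/2}$. For each group, take a union bound over a $\frac12$-net of the unit vectors $(w,\zeta)$ with $w$ supported on that group. The product then has norm at most $2RR'(1-c)^{T_1}$, which is at most $\frac18$ for large $T_1$.

For arbitrary diagonals, round $\Delta_j-a_1I$ to $\sqrt{\rho_1}\,\mathbb Z$. By (F2) there are at most $e^{CT_1\sqrt{\rho_1}n}$ outcomes. When the $\|W_j\|$ are at most 3, rounding changes the product by at most $C^{T_1}\sqrt{\rho_1}$. Take $\rho_1$ small. ∎

From now on we work on the event that $\|W_j\|\le3$ and the conclusion of Lemma 4 hold at all layers considered. A probe is *settled at $j$* if $|m_j|+|s_j-1|\le C\theta$, with the constant obtained in part (a) of the next lemma.

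**Lemma 5 (Behavior of a Passing Probe).** *Let a probe pass for $U$.*

*(a) If $|m_{j_*}|+|s_{j_*}-1|\le\theta$, it is settled from $j_*$ on. If instead $s_{j_*}\ge r^6$ and $\mathcal D(0,\hat z_j)\le2\eta$ for $j_*-1\le j\le j_*+6.5K$, it is settled from $j_*+6.5K$ on.*

*(b) If it is settled at $j\ge j_*$, then $\mathcal D(\hat y,\hat z_j)\le C\theta$.*

*(c) Suppose it is settled from $k\ge\max(j_1,j_*)$ on. Then*
$$|\hat v_j|\le C(\Lambda+C\theta)^{j-k}|\hat v_k|\qquad(j\ge k).$$
*If $|\hat v_{k+T}|\ge\Lambda^{T/2}|\hat v_k|$, then $|\hat v_{j+1}|\ge(\Lambda-C\theta)|\hat v_j|$ for $j\ge k+T$. If $|w_k|+|\zeta_k|\le\theta|\hat v_k|$, this lower bound holds for all $j\ge k$.*

*Proof.* (a) We treat three ranges of the variance.

*Near the fixed point.* Put $\omega_j=|m_j|+|s_j-1|/2$, and suppose it is small. Write $\tilde\mu(o_i,s_j)=\tilde\mu(0,s_j)+\Delta_{j,i}o_i$ using secant slopes. Then $\|\Delta_j\|\le L$ and $|\Delta_j-a_1I|\le C\omega_j$. By (P1) and Taylor's theorem,
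$$\Big(m_{j+1},\frac{s_{j+1}-1}2\Big)=\mathcal L_j\Big(m_j,\frac{s_j-1}2\Big)+O(\theta+\omega_j^2).$$
Once $\omega_j$ is below a constant depending only on $\phi$, Lemma 4 gives $\omega_{j+T_1}\le\omega_j/2+C\theta$. The intermediate values are at most $C(\omega_j+\theta)$. The probe thus settles within $C\log(1/\theta)$ layers and stays settled. This also proves the first assertion.

*Small variance.* The first Hermite coefficient gives $\tilde\nu(o_i,s)\ge s\,\tilde\mu_o(o_i,s)^2$. By (P2) we have $|G|\le2$, so $|\tilde\mu_o(o,s_j)-\phi'(\hat z_j)|\le C\sqrt{s_j}$. By hypothesis, $|\phi'(\hat z_j)|\ge\Lambda-C\eta$. Hence
$$s_{j+1}\ge s_j\big((\Lambda-C\eta-C\sqrt{s_j})^2-C\theta\big)\ge\Lambda s_j$$
whenever $s_j\le s_-$, for a constant $s_->0$ depending only on $\phi$. Since $r^6=\Lambda^{-6K}$, the variance exceeds $s_-$ within $6K$ layers.

*Intermediate variance.* By (P2) and the hypothesis, $\mathrm{emp}(o)*N(0,s_j)$ is within $C\eta$ of $N(0,1)$ in $\mathcal W_2$. Consider any sequence of such situations with $\theta\to0$ and $s_j\to s$. Second moments give $s\le1$. Characteristic functions and second moments then give $\mathrm{emp}(o)\to N(0,1-s)$ in $\mathcal W_2$. By (P1), up to errors that vanish uniformly as $\theta\to0$,
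$$|m_{j+1}|^2\approx\Psi((1-s_j)_+),\qquad s_{j+1}\approx1-\Psi((1-s_j)_+).$$
Since $\Psi(u)<u$ on $(0,1)$, the variance increases by a fixed amount per layer until it is near one. After at most $C$ layers, $\omega_j$ is small enough for the first case. In total we have used at most $6K+C\log(1/\theta)\le6.5K$ layers.

(b) We have $|\hat z_j-G|\le C\theta$. Apply (P2).

(c) Gaussian integration by parts gives, with derivatives evaluated at $(o_i,s_j)$,
$$\mathbb E_j\hat v_{j+1,i}=(\tilde\mu_o+\Theta_{j,i})o_i'+2\tilde\mu_s\zeta_j,$$
$$\operatorname{Cov}_j(\hat x_{j+1,i},\hat v_{j+1,i})=\tfrac12\tilde\nu_o\,o_i'+(\tilde\nu_s+\Theta_{j,i}\tilde\mu_o)\zeta_j .$$
Let $\Delta_{j,i}$ equal $\tilde\mu_o+\Theta_{j,i}$ off $S$ and $\phi'(\hat z_{j,i})+\Theta_{j,i}$ on $S$. The quantities $|o|$, $|s_j-1|$, $|\Theta_j|$ and $|1_S|$ are all $O(\theta)$. Hence $|\Delta_j-a_1I|\le C\theta$, and (P3) gives
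$$(w_{j+1},\zeta_{j+1})=\mathcal L_j(w_j,\zeta_j)+O(\theta|\hat v_j|).$$
Put $\omega'_j=|w_j|+|\zeta_j|\le C|\hat v_j|$ and $N_j=\max_{k\le i\le j}|\hat v_i|$. By Lemma 4,
$$\omega_j'\le Ce^{-c(j-k)}\omega'_k+C\theta N_j.$$

Under $\mathbb E_j$, the vector $H$ is $\zeta_jG/\sqrt{s_j}$ plus independent noise of variance $|\hat v_j|^2-|w_j|^2-\zeta_j^2/s_j$. Together with $|o'|\le3|w_j|$, the last part of (P3) gives
$$|\hat v_{j+1}|^2=\Lambda^2|\hat v_j|^2+O\big((\omega'_j+\theta|\hat v_j|)|\hat v_j|\big).$$
Therefore
$$\big||\hat v_{j+1}|-\Lambda|\hat v_j|\big|\le Ce^{-c(j-k)}\omega_k'+C\theta N_j.\tag{3}$$
In particular, $N_{j+1}\le(\Lambda+C\theta+Ce^{-c(j-k)})N_j$, which proves the upper bound.

Suppose that at some layer $i$ we have $|\hat v_i|=N_i$ and $e^{-c(i-k)}\omega'_k\le\theta N_i$. Since $\Lambda-C\theta>1$, induction in (3) gives the lower bound from $i$ on. Under the last hypothesis of (c), take $i=k$. Under the other hypothesis, let $i$ maximize $|\hat v_i|$ on $[k,k+T]$. The upper bound forces $i-k\ge T/4$, which suffices for large $T$. ∎

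### A3.3 From probes to the perturbed network

Fix a multiple $l$ of $T$ and put $j_0=\max(0,l-30K)$. Let $F$ be a subspace of dimension at most $d+1$. The probes *based at* $(\hat x,F,j_*)$ run on $[j_0,l+T]$ and are of two types.

1. $j_1=j_0$. The vector $\hat v$ lies in a fixed $r^6$-net of the unit sphere of $F$. Each $\Theta_j$ has entries in $r^3\mathbb Z$ and satisfies $|\Theta_j|\le r^4$.
2. $j_1=l$. The coordinates are split into $T$ nearly equal groups, and $\hat v$ lies in a fixed $\frac12$-net of the unit sphere of one group. For $l\le j<l+T$, $\Theta_j$ has entries in $\sqrt\rho\,\mathbb Z$ and satisfies $|\Theta_j|\le4\rho$. The other $\Theta_j$ vanish.

By (F1) and (F2), their number is at most
$$e^{CKd+CKrn}+T\,5^{n/T+1}e^{CT\sqrt\rho\,n}\le e^{\theta^5n/2}.\tag{4}$$

**Lemma 6 (Extension by One Block).** *Let an input be good up to $l$ for an $\varepsilon$-neighbor. Suppose that $|\hat x-x_{j_0}|\le r^{36}$ and that every unit vector in the range of $J_{j_0}$ is within $r^6$ of $F$.*

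*(a) We have $|\hat x_j-x_j|\le r^5$ for $j_0\le j\le l+T$.*

*(b) Suppose that all probes based at $(\hat x,F,j_*)$ pass for some $U$ and are settled from $\max(0,l-T)\ge j_*$ on. If $l=0$, suppose also that $U=0$. Then the input is good up to $l+T$, and $\mathcal D(\hat y,z_j)\le C\theta$ for $l\le j<l+T$.*

*Proof.* (a) With a diagonal matrix $\tilde D_j$ of secant slopes,
$$\hat x_{j+1}-x_{j+1}=\tilde D_jA_j(\hat x_j-x_j)+O(\varepsilon(1+|\hat x_j|)).$$
While the error is at most $r^5$, the matrix $\tilde D_j-D_j$ is admissible and $|\hat x_j|\le\Gamma$. By (2) and induction, the error is at most $\Gamma\Lambda^{30(1+\beta)K}(r^{36}+K\varepsilon)\le r^5$.

(b) Part (a) and Lemma 5(b) give the bound on $\mathcal D$, and hence (G1).

For (G3), let the $\Theta_j$ be admissible. Round $D_j+\Theta_j-\hat D_j$ to $\sqrt\rho\,\mathbb Z$. The results $\hat\Theta_j$ are diagonals of type 2. Apply Lemma 5(c) with $k=l$ to each net vector. By linearity,
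$$\Big\|\prod_{j=l}^{l+T-1}(\hat D_j+\hat\Theta_j)W_j\Big\|\le C\sqrt T\,(\Lambda+C\theta)^T\le\tfrac12\Lambda^{(1+\beta)T}.$$
The product in (G3) differs from this one by at most $C^T(\sqrt\rho+\varepsilon)\le\frac12$.

For (G2), let $v\in E$ with $|J_{j_0}v|=1$. Choose the probe of type 1 with $|\hat v-J_{j_0}v|\le3r^6$ whose diagonals are the roundings of $D_j-\hat D_j$. Then $\hat v_{j+1}=D_jA_j\hat v_j+O(r^3|\hat v_j|)$. Summing the errors with (2), and then using (1), gives
$$|\hat v_j-J_jv|\le\Gamma Kr^3\Lambda^{(1+\beta)(j-j_0)}\le r^2|J_{\min(j,l)}v|.\tag{5}$$
The last step holds because $\Gamma Kr\Lambda^{60\beta K}\le1$.

If $l\ge T$, then (5) and (G2) for the previous block give $|\hat v_l|\ge\Lambda^{T/2}|\hat v_{l-T}|$. If $l=0$, then $w_0=0$ and $|\zeta_0|\le\sqrt{2\kappa}+Cr^6\le\theta$. In either case, Lemma 5(c) gives $|\hat v_{l+T}|\ge(\Lambda-C\theta)^T|\hat v_l|$. Together with (5), this proves (G2). ∎

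### A3.4 Curvature forces escape from small subspaces

Fix a nondegenerate compact interval $\mathcal I$ inside the interval of (A1). There is $c_0>0$ such that $\mathcal D(0,z)\le\eta$ forces at least $c_0n$ coordinates of $z$ into $\mathcal I$. Put $t=\min(c_0/8,10^{-4})$, which depends only on $\phi$.

A *frame* of a $d$-dimensional subspace is an $n\times d$ matrix $B$ with that range and $B^\top B=(n/d)I$. Denote its rows by $B_i$. The subspace is *$t$-incoherent* if there are Euclidean unit vectors $B_i'\in\mathbb R^d$ with
$$|B_i'\cdot B_k'|\le n^{-0.3}\quad(i\ne k),\qquad\frac1n\sum_i\|B_i-B'_i\|_2^2\le t^2 .$$
This property does not depend on the choice of frame.

**Lemma 7 (An Incoherent Layer).** *Fix a multiple $l\ge30K$ of $T$. Outside an event of probability $e^{-n}$, the following holds for every neighbor and every input good up to $l$. For some $p\in[l-8K,l-7K)$, the range of $A_pJ_p$ is $t$-incoherent.*

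*Proof.* Let $P$ project onto a uniformly random $d$-dimensional subspace. With probability tending to one, all entries of $P-(d/n)I$ are $O(\sqrt{\log n/n})$. Since $BB^\top=(n/d)P$, normalizing the rows of $B$ then shows that the subspace is $t/4$-incoherent.

On $SO(n)$, a function that is 1-Lipschitz in Frobenius norm exceeds its median by $\alpha$ with probability at most $Ce^{-cn\alpha^2}$ [21]. The root mean square distance of the rows of $B$ from the set of allowed systems $(B_i')$ is $d^{-1/2}$-Lipschitz. Hence a uniform subspace fails to be $t/2$-incoherent with probability at most $e^{-ct^2nd}$.

Put $k=l-8K$. For a fixed subspace $V$ and fixed invertible diagonals $\Delta_j$, the $K$ subspaces
$$W_p\Delta_{p-1}W_{p-1}\cdots\Delta_kW_kV,\qquad k\le p<k+K,$$
are independent and uniform. Take a union bound over a $\Lambda^{-3\beta K}$-net of subspaces, and over a $1/n$-net of the diagonals of norm at most $L$ that consists of invertible matrices. The probability that, for some choice, none of the $K$ subspaces is $t/2$-incoherent is at most
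$$(C\Lambda^{3\beta K})^{nd}\,e^{CKn\log n}\,e^{-ct^2ndK}\le e^{-n},$$
because $\beta$ is small in terms of $t$.

For a good input, choose net elements close to the range of $J_k$ and to the $D_j$, and let $p$ be a layer supplied for them. By (1) and (2), every unit vector in the range of $A_pJ_p$ is within
$$\Gamma\Lambda^{2\beta K-3\beta K}+\Gamma C^K(\varepsilon+1/n)\le t/4$$
of the $t/2$-incoherent subspace. Both subspaces have dimension $d$. They therefore have frames whose rows are within $t/2$ in root mean square. ∎

**Lemma 8 (Escape).** *Let $B$ be a frame of a $t$-incoherent subspace, and let $|q|\le2$. Let $I_0$ be a set of at least $c_0n$ coordinates, and let $U'\subset\mathbb R^{I_0}$ be a subspace of dimension at most $tn$. For $u\sim N(0,I_d)$, the probability that some $h\in\mathbb R^n$ satisfies*
$$|h-(q+Bu)|\le\kappa^{10},\qquad\operatorname{dist}(h^21_{I_0},U')\le\kappa^{10}$$
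*is at most $e^{-\kappa^6n}$.*

*Proof.* Let $I\subset I_0$ consist of the indices with $|q_i|\le4/\sqrt{c_0}$ and $\|B_i-B'_i\|_2\le\sqrt t$. By Markov's inequality, $N=\#I\ge c_0n/2$. Put $M=\kappa^{-2}$ and
$$X_i=\min\big((q+Bu)_i^2,M^2\big),\qquad i\in I.$$
The degree-two Hermite component of $X_i$ is $\tau_i((B_i\cdot u)^2-\|B_i\|_2^2)$, where $\tau_i\to1$ uniformly as $M\to\infty$. Let $R$ and $R'$ be the matrices with rows $\tau_iB_i\otimes B_i$ and $B'_i\otimes B'_i$ for $i\in I$. Hermite components of different degrees are orthogonal, so $\operatorname{Cov}X\succeq2RR^\top$. Moreover,
$$\|R-R'\|_F\le4\sqrt{tN},\qquad\|R'R'^\top-\mathrm{Id}\|_F\le n^{0.4}.$$

Let $Q$ be an orthogonal projection on $\mathbb R^I$ of rank at least $N/2$. Then $\|QR'\|_F^2\ge N/2-n^{0.9}$, and hence
$$\mathbb E\|QX\|_2^2\ge2\|QR\|_F^2\ge0.8N.$$
The function $u\mapsto\|QX\|_2$ is $2M\sqrt{n/d}$-Lipschitz. Gaussian concentration gives
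$$\mathbb P\big(\|QX\|_2\le\sqrt N/2\big)\le e^{-c\kappa^5n}.\tag{6}$$
Apply (6) to the projections whose kernel is $U'|_I+\mathbb R^S$, for all $S\subset I$ with $\#S\le2\kappa^6n$. There are at most $e^{C\kappa^6\log(1/\kappa)n}$ such sets. With probability at least $1-e^{-c\kappa^5n}$, therefore, $X$ is at Euclidean distance more than $\sqrt N/2$ from all these kernels.

Next consider the Euclidean norm of $\big((|(q+Bu)_i|-M/2)_+\big)_{i\in I}$. Its mean is at most $\kappa^2\sqrt n$, and it is $\sqrt{n/d}$-Lipschitz in $u$. It is at least $\kappa\sqrt n/2$ if $\kappa^6n$ indices in $I$ have $|(q+Bu)_i|>M$. That event thus has probability at most $e^{-c\kappa^3n}$.

Suppose that neither exceptional event occurs and that $h$ exists. Let $S$ consist of the $i\in I$ with $|(q+Bu)_i|>M$ or $|h_i-(q+Bu)_i|>\kappa^7$. Then $\#S\le2\kappa^6n$, and $|h_i^2-X_i|\le3\kappa^5$ on $I\setminus S$. So $X$ is within Euclidean distance $4\kappa^5\sqrt n$ of $U'|_I+\mathbb R^S$, a contradiction. ∎

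### A3.5 Proof of Lemma 1

**Part (i).** An input is good up to $0$ with probability at least $1-e^{-c\kappa n}$. Fix such an input, which is independent of the weights. For each multiple $l<30K$ of $T$, take the probes based at $(x_0,E,0)$, with $U=0$ and $\hat y=0$.

By Lemma 2 and (4), they all pass with probability at least $1-e^{-c\theta^4n}$. This event does not involve the neighbor. By Lemma 5(a), the probes are then settled throughout. Lemma 6, applied block by block, shows that the input is good up to $30K$ for every neighbor. Fubini's theorem and Markov's inequality give (i).

**Part (ii).** Fix $l$ and put $j_0=l-30K$. We use one family for each pair $(F,\hat y)$, where $F$ lies in an $r^{38}$-net of the $(d+1)$-dimensional subspaces and $\hat y$ lies in a $\theta$-net of the unit ball. The family contains all probes based at $(\hat x,F,j_*)$, where $\hat x$ lies in an $r^{37}$-net of the ball of radius 3 in $F$ and $l-8K\le j_*\le l-7K$.

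There are at most $e^{CKnd}(3/\theta)^n\le e^{\theta^9n^2}$ families. By (4), each has at most $e^{\theta^5n}$ probes. For small $\gamma'$, a union bound makes the conclusions of Lemmata 3, 4 and 7 and the bounds $\|W_j\|\le3$ hold for all the windows needed with $l\le e^{\gamma'n}$. The rest of the argument holds for all weights in this event and for all their neighbors.

Condition on $x^\circ$ and $P_{E^\perp}g$. The target $y$ is now fixed. The input $x$ ranges over a translate of $E$, with density
$$\pi(x)\propto\exp\big(-n|P_Ex|^2/2\sigma^2\big).$$
Split $\mathcal B$ into $K$ sets $\mathcal B_p$, according to the first layer $p$ supplied by Lemma 7. Fix $p$ and put $r_j=r\lambda^{j-p}$ for $j\le p$. By (1) and $|J_{p+1}v|\le L|A_pJ_pv|$,
$$|J_jv|\le\Gamma\lambda^{j-p}|A_pJ_pv|\qquad(j\le p).\tag{7}$$

*Step 1: a local Gaussian displacement.* For $x\in\mathcal B_p$, let $B$ be a frame of the range of $A_pJ_p$. Define $v\in E$ by $A_pJ_pv=rBu$, with $u\sim N(0,I_d)$. Its density is
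$$\pi_x(v)\propto\exp\big(-d|A_pJ_pv|^2/2r^2\big).$$
Call $v$ *tame for $x$* if
$$|A_pJ_pv|\le2r,\qquad|(A_jJ_jv)^2|\le r_j^{1.5}\quad\text{for all }j\le p.$$
By (7), each coordinate of $A_jJ_jv$ is a centered Gaussian with standard deviation at most $\Gamma Kr_j$. By Markov's inequality, the second condition fails with probability at most $\sum_j\Gamma K^2r_j^{0.5}\le\Gamma K^2r^{0.5}$. Thus $v$ is tame with probability at least $\frac12$.

For tame $v$, put $e_j=x_j(x+v)-x_j(x)-J_jv$. Since $\phi'$ is Lipschitz,
$$e_{j+1}=\tilde D_jA_je_j+O(r_j^{1.5}),$$
where $\tilde D_j$ consists of secant slopes and $|\tilde D_j-D_j|\le C(|J_jv|+|e_j|)$. By induction these differences are admissible, and (2) gives
$$|e_k|\le\Gamma\sum_{j<k}\Lambda^{(1+\beta)(k-j)}r_j^{1.5}\le\Gamma r_k^{1.5}.$$
Consequently,
$$|z_j(x+v)-z_j(x)|\le\Gamma r_j\le r_j^{0.9}\qquad(j\le p).\tag{8}$$

*Step 2: cells.* Fix a point $x^*$ of the translate, and consider all $x\in\mathcal B_p$ for which $x^*-x$ is tame. Group them into *cells* according to the integer roundings of the vectors
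$$\big(z_j(x)-z_j(x^*)\big)/r_j^{0.8},\qquad j\le p.$$
By (8) and (F2), the number of cells is at most
$$\prod_{j\le p}e^{Cr_j^{0.1}n}\le e^{Cr^{0.1}n}.\tag{9}$$
This bound does not depend on the depth.

Fix a cell and a point $x'$ in it, and mark the matrices belonging to $x'$ by a prime. Every $x$ in the cell satisfies
$$\|z_j(x)-z_j(x')\|_\infty\le r_j^{0.8}\qquad(j\le p).$$
Let $\tilde D_j$ be either $D_j(x)$ for all $j$, or the secant slopes between the two trajectories for all $j$. Let $\tilde J_k$ be the corresponding product, restricted to $E$. In the first case $\tilde J_k=J_k(x)$. In the second, $x_k(x)-x_k(x')=\tilde J_k(x-x')$ exactly.

In both cases, $\|\tilde D_j-D_j'\|\le Cr_j^{0.8}$. We telescope the difference of the products, use (1) and (2) for $x'$, and assume inductively that $|\tilde J_jv|\le2|J_j'v|$. For $k\le p$ and $v\in E$, this gives
$$|(\tilde J_k-J_k')v|\le\Gamma\sum_{j<k}\Lambda^{2\beta(k-j)}r_j^{0.8}\,|J_k'v|\le r_k^{0.7}|J'_kv|.\tag{10}$$
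With (7), it follows that
$$|A_p(\tilde J_p-J_p')v|\le r^{0.6}|A_pJ_p'v|.\tag{11}$$
In particular, $|A_pJ'_p(x-x')|\le5r$.

By (11), the quadratic forms defining $\pi_x$ and $\pi_{x'}$ agree up to a factor $1+O(r^{0.6})$. By (7), $|x^*-x|\le\Gamma r$. Comparing normalizing constants and exponents, we obtain on the cell
$$\pi(x)\,\pi_x(x^*-x)\le e^{r^{0.5}n}\,\pi(x^*)\,\pi_{x'}(x^*-x).\tag{12}$$

*Step 3: each cell has small measure.* Choose $F$ in the net close to a subspace containing $x_{j_0}(x')$ and the range of $J'_{j_0}$. Choose $\hat y$ within $\theta$ of $y$. Let $U$ be the subspaces that Lemma 3 provides for this family. They are the same for the whole cell.

Since $p-j_0\ge22K$, we have $r_{j_0}\le r^{23(1-\beta)}$. By (7) and (10), every $x$ in the cell satisfies
$$\big|x_{j_0}(x)-x_{j_0}(x')-J'_{j_0}(x-x')\big|\le\Gamma r_{j_0}^{1.7}\le r^{37}.$$
Hence some net point $\hat x\in F$ is within $r^{36}$ of $x_{j_0}(x)$. By (10), the unit vectors in the range of $J_{j_0}(x)$ are within $r^6$ of $F$. So Lemma 6(a) applies, and it gives $\mathcal D(0,\hat z_j)\le2\eta$ for $j_0\le j<l$.

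Suppose that $\operatorname{dist}(\hat x_{j_*},U_{j_*})\ge r^3$ for $j_*=p$ or $j_*=p+1$. By Lemma 5(a), all probes based at $(\hat x,F,j_*)$ are then settled from layer $l-K/2\le l-T$ on. Lemma 6(b) and (F4) contradict $x\in\mathcal B$.

Thus, throughout the cell, $x_p(x)$ and $x_{p+1}(x)$ are within $2r^3$ of $U_p$ and $U_{p+1}$, respectively. Put $h=(z_p(x)-z_p(x'))/r$. It follows that
$$\phi(z_p(x')+rh)-\phi(z_p(x'))-rD'_ph\tag{13}$$
is within $Cr^3$ of $U_{p+1}+D_p'A_pU_p$. This space has dimension at most $\theta^4n\le tn$.

Let $I_0=\{i:z_{p,i}(x')\in\mathcal I\}$, so that $\#I_0\ge c_0n$ by (G1). We have $\|rh\|_\infty\le r^{0.8}$ and $|h|\le6$. On $I_0$, Taylor's theorem shows that (13) equals $\frac12r^2\phi''(z_p(x'))h^2$ up to an error of norm $Cr^{2.6}$. Since $\phi''$ is bounded away from zero on $\mathcal I$,
$$\operatorname{dist}(h^21_{I_0},U')\le Cr^{0.6}$$
for a subspace $U'\subset\mathbb R^{I_0}$ of dimension at most $tn$ that depends only on the cell.

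Now let $x^*-x$ have density $\pi_{x'}$. By symmetry, we can write $A_pJ'_p(x-x^*)=rBu$ with $u\sim N(0,I_d)$, where $B$ is a frame of the $t$-incoherent range of $A_pJ_p'$. Put $q=A_pJ_p'(x^*-x')/r$, so that $|q|\le2$. If $x$ lies in the cell, then (11) gives
$$|h-(q+Bu)|\le5r^{0.6}.$$
Since $Cr^{0.6}\le\kappa^{10}$, Lemma 8 yields
$$\int_{\text{cell}}\pi_{x'}(x^*-x)\,dx\le e^{-\kappa^6n}.\tag{14}$$

*Step 4: summation.* By Step 1, followed by (9), (12) and (14),
$$\int_{\mathcal B_p}\pi(x)\,dx\le2\iint_{\substack{x\in\mathcal B_p\\x^*-x\text{ tame}}}\pi(x)\,\pi_x(x^*-x)\,dx\,dx^*\le2\exp\big((Cr^{0.1}-\kappa^6)n\big).$$
Recall that $r=\Lambda^{-K}$ and $\kappa=K^{-2}$. Summing over $p$ and removing the conditioning gives $\mathbb P(\mathcal B)\le e^{-\kappa^6n/2}$. This proves (ii) for sufficiently small $\gamma'$. ∎

## A4 References

1. G. Klambauer, T. Unterthiner, A. Mayr, S. Hochreiter. Self-normalizing neural networks. NIPS, 2017.
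2. S. Ioffe, C. Szegedy. Batch normalization: accelerating deep network training by reducing internal covariate shift. ICML, 2015.
3. B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NIPS, 2016.
4. S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR, 2017.
5. C. Kogler, T. Schwarz, S. Kittle. Optimal initialization in depth: Lyapunov initialization and limit theorems for deep leaky ReLU networks. arXiv:2602.10949.
6. A. Joudaki, H. Daneshmand, F. Bach. On bridging the gap between mean field and finite width in deep random neural networks with batch normalization. arXiv:2205.13076.
7. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
8. S. Du, J. Lee, H. Li, L. Wang, X. Zhai. Gradient descent finds global minima of deep neural networks. ICML, 2019.
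9. G. Yang, J. Simon, J. Bernstein. A spectral condition for feature learning. arXiv:2310.17813.
10. G. Philipp, D. Song, J. Carbonell. The exploding gradient problem demystified. arXiv:1712.05577.
11. Y. Lu, S. Gould, T. Ajanthan. Bidirectionally self-normalizing neural networks. *Neural Networks*, 2023.
12. E. Ott, C. Grebogi, J. Yorke. Controlling chaos. *Phys. Rev. Lett.* 64, 1990.
13. D. Albers, J. Sprott, J. Crutchfield. Persistent chaos in high dimensions. *Phys. Rev. E* 74, 2006.
14. A. Blumenthal, J. Xue, L.-S. Young. Lyapunov exponents for random perturbations of some area-preserving maps including the standard map. *Ann. of Math.* 185, 2017.
15. A. Blumenthal. Statistical properties for compositions of standard maps with increasing coefficient. arXiv:1710.09058.
16. E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.
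17. M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory* 57, 2011.
18. D. Unruh. Random oracles and auxiliary input. CRYPTO, 2007.
19. R. Bowen, D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.* 29, 1975.
20. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
21. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
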